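\documentclass{article}
\usepackage[a4paper, scale = 0.72, centering]{geometry}
\usepackage{amssymb,amsmath,amsthm,bm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\xb}{\bar{\mathbf{x}}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bP}{\mathbf{P}}
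\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}

\title{Sharp Conditions for Concavity and Uniqueness\\ in Variational Gaussian Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The variational Gaussian approximation of a posterior on $\R^m$ maximizes a lower bound for the evidence over a mean and a covariance $\bC$. For Poisson data with the log link, Arridge, Ito, Jin and Zhang proved that the bound is strictly concave and has a unique maximizer. We extend both results, with sharp conditions, to log-concave likelihoods and to covariances restricted to an arbitrary linear space. The likelihood enters through an index $\theta\in[0,1]$, which vanishes for their model, and the linear space through a constant $\rho\geq1$. The bound is strictly concave in the mean and $\bC^{1-\theta/2}$, and this exponent is optimal. The maximizer is unique for all Gaussian priors and all likelihoods of index at most $\theta$ if and only if $\theta\rho\leq2$, and it is then the only stationary point. Uniqueness holds on every linear space if and only if $m\theta\leq4$, a threshold attained by Toeplitz covariances. For the nearest neighbor covariances used in imaging, the exponential is the only convex and log-concave inverse link for which the approximation to Poisson data is always unique. For every other such link there can be exponentially many global maximizers.
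\end{abstract}

\section{Introduction}

We study when a posterior distribution has a unique best Gaussian approximation in the Kullback-Leibler divergence. This approximation, called the variational Gaussian approximation (VGA), maximizes an evidence lower bound $F(\xb,\bC)$ over the mean $\xb\in\R^m$ and the covariance $\bC$. For Poisson data with the log link and a Gaussian prior, Arridge, Ito, Jin and Zhang \cite[Theorems 3.1 and 3.2]{AIJZ} showed that $F$ is strictly jointly concave in $(\xb,\bC)$ and has exactly one maximizer.

The variable in which $F$ is concave matters. A full covariance is too large to store in imaging problems, and so it is confined to a linear space. The deblurring experiment in \cite{AIJZ}, for instance, lets each pixel correlate only with its four neighbors. Concavity in $\bC$ gives uniqueness on any such space, but its proof relies on the exponential form of the Poisson rate. For other log-concave likelihoods, such as the softplus link or negative binomial counts, the known result is concavity in a square root of $\bC$. This settles the unrestricted problem. It does not settle the restricted one, because linear constraints on $\bC$ are in general nonconvex constraints on its square roots.

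Here we determine exactly how far the two theorems of \cite{AIJZ} extend. There are three contributions. First, we attach to a log-concave likelihood an index $\theta\in[0,1]$, and prove that $F$ is strictly concave in $(\xb,\bC^\gamma)$ for $\frac12\leq\gamma\leq1-\frac\theta2$, the upper limit being optimal (Theorem \ref{thm:concave}). Second, we attach to a linear space $\cL$ of covariances a constant $\rho(\cL)$, and prove that
\begin{equation*}
 \theta\,\rho(\cL)\leq2
\end{equation*}
is necessary and sufficient for uniqueness for all likelihoods of index at most $\theta$ (Theorem \ref{thm:main}). This is the main result. The condition also rules out spurious stationary points, although $F$ need not be concave on $\cL$. The theorems of \cite{AIJZ} belong to the case $\theta=0$. Third, we prove sharpness for each individual scalar likelihood (Theorem \ref{thm:sharp}). As a consequence, uniqueness for the four-neighbor covariance characterizes the log link within the usual class of Poisson links (Corollary \ref{cor:link}).

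We close with the relation to earlier work. The nearest result, besides \cite{AIJZ}, is due to Challis and Barber \cite{CB}. They proved concavity in the mean and the Cholesky factor for log-concave site functions, and used it for banded and other constrained factors. See \cite{Domke,Lambert} for general log-concave targets, \cite{Pinski} for infinite-dimensional spaces, and \cite{Labarriere} for recent existence results. Square root concavity is the endpoint $\gamma=\frac12$ of Theorem \ref{thm:concave}, and the uniqueness it gives for full and banded covariances corresponds to Proposition \ref{prop:rho}(ii)--(iii). For Gaussian targets, the problem with prescribed zeros in $\bC$ is the dual estimation of Kauermann \cite{Kauermann}. We are not aware of an earlier necessary and sufficient condition for uniqueness on a general linear space. Tools taken from matrix analysis and topology are credited where they are used.

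Section \ref{sec:setting} sets up the problem. Section \ref{sec:concave} treats concavity, and Section \ref{sec:unique} proves the threshold for uniqueness. Section \ref{sec:appl} applies the results to Toeplitz and imaging covariances. An appendix computes the index of several likelihoods.

\section{Notation and problem setting}\label{sec:setting}

We write $\cS_m$ for the real symmetric $m\times m$ matrices and $\cS_m^+$ for the positive definite ones. Inequalities between matrices refer to the semidefinite order. The symbol $(\cdot,\cdot)$ stands for the Euclidean or the trace inner product, and $|\bC|$ for the determinant. For $\bC\in\cS_m^+$ and $\bS\in\cS_m$, we put $\|\bS\|_\bC^2=\tr((\bC^{-1}\bS)^2)$.

A \emph{potential} is a convex function $\Phi:\R^m\to\R$ with $|\Phi(\bx)|\leq ce^{c\|\bx\|}$ for some $c$. A \emph{prior} is a Gaussian $\mathcal N(\bm\mu_0,\bC_0)$ with $\bC_0\in\cS_m^+$, and $\bQ=\bC_0^{-1}$ is its precision. The posterior is proportional to $e^{-\Phi(\bx)}\mathcal N(\bx;\bm\mu_0,\bC_0)$. The main examples are
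\begin{equation}\label{eq:glm}
 \Phi(\bx)=\sum_{i=1}^n\omega_if_i((\ba_i,\bx)),\qquad \omega_i>0,\quad \ba_i\neq\mathbf0,
\end{equation}
with potentials $f_i$ on $\R$. An integer weight $\omega_i$ amounts to a repeated observation. A Poisson count $y$ with rate $\lambda((\ba,\bx))$ contributes $f=\lambda-y\ln\lambda$, and \cite{AIJZ} treats $\lambda(s)=e^s$.

Let $G(\xb,\bC)$ be the expectation of $\Phi$ under $\mathcal N(\xb,\bC)$. Up to an additive constant, the lower bound is
\begin{equation}\label{eq:F}
 F(\xb,\bC)=-G(\xb,\bC)-\tfrac12(\xb-\bm\mu_0)^\top\bQ(\xb-\bm\mu_0)-\tfrac12(\bQ,\bC)+\tfrac12\ln|\bC|.
\end{equation}
A \emph{structure} is a linear subspace $\cL\subset\cS_m$ for which $\cL^+=\cL\cap\cS_m^+$ is nonempty. We consider
\begin{equation}\label{eq:opt}
 \max_{\xb\in\R^m,\ \bC\in\cL^+}F(\xb,\bC).
\end{equation}
The choice $\cL=\cS_m$ gives the usual VGA. A graph on $m$ vertices defines the structure of all matrices whose off-diagonal entries vanish outside the edges. For the $N\times N$ pixel grid with horizontal and vertical edges, we call this the \emph{five-point structure}.

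The growth condition allows all derivatives of $G$ to be put on the Gaussian density. Hence $G$ is smooth and satisfies the heat equation (see \cite{OA} for its use in the VGA): the derivative in $\bC$ in the direction $\bS$ is $\frac12(\bH,\bS)$, where $\bH=\nabla_{\xb}^2G(\xb,\bC)\geq0$. We write
\begin{equation*}
 B(\bb,\bS)=\frac{d^2}{dt^2}G(\xb+t\bb,\bC+t\bS)\Big|_{t=0}.
\end{equation*}
The following lemma collects the elementary facts about \eqref{eq:opt}.

\begin{lemma}\label{lem:basic}
The superlevel sets of $F$ in $\R^m\times\cL^+$ are compact, and thus \eqref{eq:opt} has a solution. The stationary points of $F$ on this set are the solutions of
\begin{equation}\label{eq:stat}
 \nabla_{\xb}G+\bQ(\xb-\bm\mu_0)=\mathbf0,\qquad (\bH+\bQ,\bX)=(\bC^{-1},\bX)\quad\text{for all }\bX\in\cL.
\end{equation}
The second derivative of $-F$ in the direction $(\bb,\bS)$ is
\begin{equation}\label{eq:hess}
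 D(\bb,\bS)=\bb^\top\bQ\bb+B(\bb,\bS)+\tfrac12\|\bS\|_\bC^2.
\end{equation}
\end{lemma}
\begin{proof}
Jensen's inequality and convexity give $G(\xb,\bC)\geq\Phi(\xb)\geq-c(1+\|\xb\|)$. The function $(\bQ,\bC)-\ln|\bC|$ is bounded below, and tends to $\infty$ when an eigenvalue of $\bC$ tends to $0$ or $\infty$. This proves compactness. The two formulas follow by differentiating \eqref{eq:F}.
\end{proof}

\section{Concavity of the lower bound}\label{sec:concave}

In this section we measure how far $G$ is from being convex in $(\xb,\bC)$, and deduce the best parametrization by powers of $\bC$.

\subsection{Index of a potential}

Call a triple $(\bC,\bS,\bX)\in\cS_m^+\times\cS_m\times\cS_m$ \emph{admissible} if $\bC+2t\bS+t^2\bX\geq0$ for all $t\in\R$. Equivalently,
\begin{equation}\label{eq:adm}
 (\ba^\top\bS\ba)^2\leq(\ba^\top\bC\ba)(\ba^\top\bX\ba)\quad\text{for all }\ba\in\R^m.
\end{equation}
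In that case $\bX\geq0$, and $\bX\neq\mathbf0$ unless $\bS=\mathbf0$. The \emph{index} $\theta(\Phi)$ is the least $\theta\geq0$ such that
\begin{equation}\label{eq:index}
 B(\bb,\bS)+\tfrac\theta4(\bH,\bX)\geq0
\end{equation}
at $(\xb,\bC)$, for all $\xb,\bb\in\R^m$ and all admissible $(\bC,\bS,\bX)$. Thus $\theta(\Phi)=0$ means that $G$ is jointly convex.

For a potential $f$ on $\R$, we write $g(u,v)$ in place of $G$, and $g_k=\partial_u^kg$. Affine functions have index $0$. If $f$ is not affine, then $f''$ is a nonzero positive measure, and
\begin{equation}\label{eq:g2}
 g_2(u,v)=\frac1{\sqrt{2\pi v}}\int e^{-(s-u)^2/(2v)}f''(ds)>0.
\end{equation}
We then set
\begin{equation*}
 \vartheta(u,v)=-v\,\partial_u^2\ln g_2(u,v),\qquad \eta(u,v)=\frac{g_3(u,v)}{2g_2(u,v)}.
\end{equation*}
Since $\partial_vg=\frac12g_2$, the second derivative of $g$ in the direction $(\beta,\sigma)$ is
\begin{equation}\label{eq:square}
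 g_2\beta^2+g_3\beta\sigma+\tfrac14g_4\sigma^2=g_2(\beta+\eta\sigma)^2-\frac{\vartheta g_2\sigma^2}{4v}.
\end{equation}

\begin{proposition}\label{prop:index}
Every potential satisfies $\theta(\Phi)\leq1$. A potential of the form \eqref{eq:glm} satisfies $\theta(\Phi)\leq\max_i\theta(f_i)$. For a nonaffine potential $f$ on $\R$,
\begin{equation}\label{eq:scalar}
 \theta(f)=\max\Big\{0,\ \sup_{u\in\R,\,v>0}\vartheta(u,v)\Big\}.
\end{equation}
\end{proposition}
\begin{proof}
By a theorem of Calder\'on \cite{Calderon}, a nonnegative real biquadratic form on $\R^2\times\R^m$ is a sum of squares of bilinear forms. Apply it to $\ba^\top(s^2\bC+2st\bS+t^2\bX)\ba$ for an admissible triple. It yields matrices $\bP,\bK\in\R^{m\times l}$ with
\begin{equation*}
 \bC=\bP\bP^\top,\qquad 2\bS=\bP\bK^\top+\bK\bP^\top,\qquad \bX=\bK\bK^\top.
\end{equation*}
With $\bz\sim\mathcal N(\mathbf0,\bI_l)$, we have for small $t$
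\begin{equation*}
 G(\xb+t\bb,\bC+t\bS+\tfrac{t^2}4\bX)=\mathbb E\,\Phi(\xb+t\bb+(\bP+\tfrac t2\bK)\bz).
\end{equation*}
The right side is convex in $t$, and the second derivative of the left side at $0$ is $B(\bb,\bS)+\frac14(\bH,\bX)$. Hence $\theta(\Phi)\leq1$.

For \eqref{eq:glm}, the $i$th term of $G$ depends only on $((\ba_i,\xb),\ba_i^\top\bC\ba_i)$. By \eqref{eq:adm}, the scalar triple $(\ba_i^\top\bC\ba_i,\ba_i^\top\bS\ba_i,\ba_i^\top\bX\ba_i)$ is admissible, and the second claim follows by summing the scalar inequalities \eqref{eq:index}. Finally, a scalar triple $(v,\sigma,X)$ is admissible exactly when $X\geq\sigma^2/v$. Minimizing \eqref{eq:square} over $\beta$ therefore gives \eqref{eq:scalar}.
\end{proof}

The next result evaluates the index. Its proof is in Appendix \ref{app:index}.

\begin{proposition}\label{prop:examples}
Let $f$ be a nonaffine potential on $\R$.
\begin{itemize}
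 \item[\rm(i)] $\theta(f)=0$ if and only if $f''$ is a positive log-convex function.
 \item[\rm(ii)] If $f$ is Lipschitz, then $\theta(f)=1$.
 \item[\rm(iii)] If $f(s)=|s|^p$ with $1\leq p\leq2$, then $\theta(f)=\vartheta(0,v)=2-p$ for every $v>0$.
\end{itemize}
\end{proposition}

So Poisson and gamma regression with the log link have index $0$. The softplus link $\lambda(s)=\ln(1+e^s)$, negative binomial regression and logistic regression have index $1$. The $\ell^p$ penalties fill the range in between.

\subsection{Optimal exponent}

We can now extend \cite[Theorem 3.1]{AIJZ}, which corresponds to $\theta=0$ and $\gamma=1$.

\begin{theorem}\label{thm:concave}
Let $\frac12\leq\gamma\leq1$ and $F_\gamma(\xb,\bR)=F(\xb,\bR^{1/\gamma})$.
\begin{itemize}
 \item[\rm(i)] If $\gamma\leq1-\theta(\Phi)/2$, then $F_\gamma$ is strictly jointly concave on $\R^m\times\cS_m^+$.
 \item[\rm(ii)] If $f$ is a potential on $\R$ with $\gamma>1-\theta(f)/2$, then for every prior and all large $\omega$, the function $F_\gamma$ for $\Phi(\bx)=\omega f(x_1)$ is not concave.
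\end{itemize}
\end{theorem}
\begin{proof}
(i) Let $p=1/\gamma\in[1,2]$. The map $\bR\mapsto\bR^p$ is operator convex \cite[Chapter V]{Bhatia}. Thus the last three terms of \eqref{eq:F} are together strictly concave in $(\xb,\bR)$, and it suffices to show that $G(\xb,\bR^p)$ is convex. For $\gamma=1$ this is the assumption $\theta(\Phi)=0$.

Let $\gamma<1$ and $\ba\neq\mathbf0$. The function $\ba^\top\bR^p\ba$ is positive, convex and $p$-homogeneous. Its $\gamma$th power is $1$-homogeneous with convex sublevel sets, and is therefore convex. Let $\bR(t)$ be affine in $t$, and put $\bC(t)=\bR(t)^p$ and $v(t)=\ba^\top\bC(t)\ba$. Then $(v^\gamma)''\geq0$, that is, $vv''\geq(1-\gamma)(v')^2$. By \eqref{eq:adm}, the triple $(\bC,\bC',\bX)$ with $\bX=\bC''/(1-\gamma)$ is admissible. Consequently
\begin{equation*}
 \frac{d^2}{dt^2}G(\xb+t\bb,\bC(t))=B(\bb,\bC')+\tfrac{1-\gamma}2(\bH,\bX)\geq0,
\end{equation*}
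by \eqref{eq:index} and $2(1-\gamma)\geq\theta(\Phi)$.

(ii) By \eqref{eq:scalar}, there is $(u,v)$ with $\vartheta(u,v)>2(1-\gamma)$. Consider the line $\xb(t)=(u-t\eta pv)\be_1$, $\bR(t)=(1+t)v^\gamma\bI$. By \eqref{eq:square}, the second derivative of $G(\xb(t),\bR(t)^p)$ at $t=0$ is
\begin{equation*}
 \tfrac14\omega p^2vg_2\,\big(2(1-\gamma)-\vartheta\big)<0.
\end{equation*}
The other terms of $F$ do not depend on $\omega$.
\end{proof}

\begin{remark}\label{rmk:nonconcave}
The proof of {\rm(ii)} only rescales the covariance, and it works along any ray in $\cS_m^+$. Hence, when $\theta(f)>0$ and $\omega$ is large, $F$ is not concave on $\R^m\times\cL^+$, whichever structure $\cL$ is fixed.
\end{remark}

\section{Uniqueness with a structured covariance}\label{sec:unique}

We now introduce the constant of a structure, and show that together with the index it decides uniqueness in \eqref{eq:opt}.

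\subsection{Constant of a structure}

For $\bC\in\cL^+$ and $\bS\in\cL$, let
\begin{equation}\label{eq:d}
 d(\bC,\bS)=\min\{(\bC^{-1},\bX):\ \bX\in\cL,\ (\bC,\bS,\bX)\text{ is admissible}\}.
\end{equation}
The feasible set contains all large multiples of $\bC$, is closed, and consists of semidefinite matrices. So the minimum is attained. It measures how much a parabola through $\bC$ in the direction $\bS$ has to bend in order to stay in the semidefinite part of $\cL$. We define
\begin{equation*}
 \rho(\cL)=\sup\big\{d(\bC,\bS)/\|\bS\|_\bC^2:\ \bC\in\cL^+,\ \mathbf0\neq\bS\in\cL\big\}.
\end{equation*}

\begin{proposition}\label{prop:rho}
Let $m\geq2$.
\begin{itemize}
 \item[\rm(i)] Every structure satisfies $1\leq\rho(\cL)\leq m/2$.
 \item[\rm(ii)] If $\bS\bC^{-1}\bS\in\cL$ for all $\bS\in\cL$ and $\bC\in\cL^+$, then $\rho(\cL)=1$. This covers full, block diagonal and circulant covariances.
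 \item[\rm(iii)] The structure of a chordal graph, e.g., a band, has $\rho\leq2$.
 \item[\rm(iv)] The symmetric Toeplitz matrices have $\rho=m/2$.
 \item[\rm(v)] The structure of a bipartite graph with $E\geq1$ edges has $\rho\geq2E/m$.
\end{itemize}
\end{proposition}
\begin{proof}
For $\bS=\bC$, \eqref{eq:adm} forces $\bX\geq\bC$, whence $\rho\geq1$. Since $(\bC+t\bS)\bC^{-1}(\bC+t\bS)\geq0$, every $\bX\geq\bS\bC^{-1}\bS$ gives an admissible triple. The choice $\bX=\bS\bC^{-1}\bS$ proves (ii).

For the upper bound in (i), we use the device behind the Bhatia-Davis inequality \cite{BD}. Let $s_1\leq\dots\leq s_m$ be the eigenvalues of $\bC^{-1}\bS$, with average $\bar s$, and take $\bX=(s_1+s_m)\bS-s_1s_m\bC\in\cL$. Then $\bX\geq\bS\bC^{-1}\bS$, because $(s_m-s_j)(s_j-s_1)\geq0$ for all $j$. Moreover,
\begin{equation*}
 (\bC^{-1},\bX)=m\bar s^2+m(s_m-\bar s)(\bar s-s_1)\leq m\bar s^2+\frac m2\sum_j(s_j-\bar s)^2\leq\frac m2\sum_js_j^2.
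\end{equation*}

(iii) The vertices of a chordal graph can be ordered so that the later neighbors of each vertex form a clique. In that order, the Cholesky factor of every matrix in $\cL^+$ vanishes outside the diagonal and the edges \cite{VA}. Let $\bL$ and $\bK$ be the value and the derivative at $t=0$ of the Cholesky factor of $\bC+2t\bS$. Each column of $\bK$ is supported on a clique, so $\bX=\bK\bK^\top\in\cL$. The triple is admissible, since $\bC+2t\bS+t^2\bX=(\bL+t\bK)(\bL+t\bK)^\top$. The matrix $\bM=\bL^{-1}\bK$ is triangular, so $\tr(\bM^2)\geq0$ and
\begin{equation*}
 2\|\bS\|_\bC^2=(\bM,\bM)+\tr(\bM^2)\geq(\bM,\bM)=(\bC^{-1},\bX).
\end{equation*}

(iv) Take $\bC=\bI$ and $\bS=\be_1\be_m^\top+\be_m\be_1^\top$, so that $\|\bS\|_\bC^2=2$. Adding \eqref{eq:adm} for $\ba=\be_1\pm\be_m$ gives $X_{11}+X_{mm}\geq2$. For a Toeplitz matrix this means $\tr\bX\geq m$. Now use (i).

(v) Take $\bC=\bI$ and let $\bS$ be the adjacency matrix, so that $\|\bS\|_\bC^2=2E$. Add \eqref{eq:adm} for the sum and the difference of the indicator vectors of the two vertex classes. As there are no edges inside a class, the result is $\tr\bX\geq4E^2/m$.
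\end{proof}

We also need the dual description of \eqref{eq:d}.

\begin{lemma}\label{lem:dual}
Let $\bC\in\cL^+$ and $\bS\in\cL$. There are finitely many $\tau_i>0$ and $\ba_i\in\R^m$ with $\ba_i^\top\bC\ba_i=1$ such that
\begin{equation*}
 \sum_i\tau_i\,\ba_i^\top\bX\ba_i=(\bC^{-1},\bX)\quad\text{for all }\bX\in\cL,\qquad \sum_i\tau_i(\ba_i^\top\bS\ba_i)^2\geq d(\bC,\bS).
\end{equation*}
\end{lemma}
\begin{proof}
Let $\Pi$ be the orthogonal projection onto $\cL$. Consider the compact subset of $\cL\times\R$ formed by $(\mathbf0,-1)$ and the points $(\Pi(\ba\ba^\top),(\ba^\top\bS\ba)^2)$ with $\ba^\top\bC\ba=1$. Pairing the first component with $\bC$ shows that its convex hull misses the origin. The convex cone it generates is thus closed. The lemma asserts that this cone contains $(\Pi\bC^{-1},d(\bC,\bS))$. If not, separation gives $\bX\in\cL$ and $\alpha\geq0$ with
\begin{equation*}
 \ba^\top\bX\ba\geq\alpha(\ba^\top\bS\ba)^2\ \text{ whenever }\ba^\top\bC\ba=1,\qquad (\bC^{-1},\bX)<\alpha\,d(\bC,\bS).
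\end{equation*}
The first inequality gives $\bX\geq0$, and then the second gives $\alpha>0$. So $\bX/\alpha$ contradicts \eqref{eq:d}.
\end{proof}

\subsection{Exact threshold}

A saddle point does not by itself contradict uniqueness of the maximizer. The next lemma turns it into a tie for a related problem. The principle that unique solvability of all perturbed problems forces a form of convexity is familiar from the Bunt-Motzkin theorem on Chebyshev sets. We use Brouwer's invariance of domain: a continuous injection from an open subset of $\R^k$ into $\R^k$ has an open image.

\begin{lemma}\label{lem:tie}
Let $\Phi$ have the form \eqref{eq:glm}, and suppose that $F$ has a stationary point $(\xb^*,\bC^*)$ on $\R^m\times\cL^+$ which does not solve \eqref{eq:opt}. Then there are $t\in(0,1]$ and a prior for which \eqref{eq:opt}, with the potential $\bx\mapsto\Phi(t\bx)$, has at least two solutions.
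\end{lemma}
\begin{proof}
For $t\in[0,1]$, put $\Phi_t(\bx)=\Phi(\xb^*+t\bx)$, with Gaussian expectation $G_t$. Let $\mathbf h_t$ and $\bH_t$ be the gradient and the Hessian of $G_t$ in the mean at $(\mathbf0,\bC^*)$. Both are continuous in $t$. With $u_i=(\ba_i,\xb^*)$ and $v_i=\ba_i^\top\bC^*\ba_i$, the $i$th term of $\bH_t$ is $\omega_it^2g_2(u_i,t^2v_i)\ba_i\ba_i^\top$, where $g$ belongs to $f_i$. By \eqref{eq:g2} it is nondecreasing in $t$. Hence
\begin{equation*}
 \bQ_t:=\bQ+\bH_1-\bH_t\geq\bQ.
\end{equation*}
Extend these objects to $t\in\R$ by keeping them constant for $t\leq0$ and for $t\geq1$. On the open parameter set $\mathcal O=\{(t,\bz,\bZ)\in\R\times\R^m\times\cL:\bQ+\bZ>0\}$, define
\begin{equation*}
 J_{t,\bz,\bZ}(\xb,\bC)=G_t(\xb,\bC)+(\bz-\mathbf h_t,\xb)+\tfrac12(\bQ_t+\bZ,\bC+\xb\xb^\top)-\tfrac12\ln|\bC|.
\end{equation*}
Up to a constant, this is $-F$ for the potential $\Phi_t$ and a prior with precision $\bQ_t+\bZ$. The system \eqref{eq:stat} for $J_{t,\bz,\bZ}$ has two properties.
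\begin{itemize}
 \item[(a)] The point $(\mathbf0,\bC^*)$ is stationary for $J_{t,\mathbf0,\mathbf0}$, for every $t$.
 \item[(b)] For fixed $t$, a given point is stationary for at most one $(\bz,\bZ)$. Indeed, the second equation determines $\bZ\in\cL$, and the first then determines $\bz$.
\end{itemize}

Assume that every $J_{t,\bz,\bZ}$ has a unique minimizer $\xi(t,\bz,\bZ)$ in $\R^m\times\cL^+$. The functional is jointly continuous, and the bounds in the proof of Lemma \ref{lem:basic} hold locally uniformly on $\mathcal O$. So along a convergent sequence of parameters the minimizers stay in a compact set, and each of their limit points minimizes the limit functional. Thus $\xi$ is continuous. By (b), the map $(t,\bz,\bZ)\mapsto(t,\xi(t,\bz,\bZ))$ is injective, and its image is therefore open in $\R\times\R^m\times\cL$.

The set $T=\{t:\xi(t,\mathbf0,\mathbf0)=(\mathbf0,\bC^*)\}$ is closed. It contains $0$ by (a), since $\Phi_0$ is constant and $J_{0,\mathbf0,\mathbf0}$ is strictly convex. It is also open. Indeed, for $t'$ near a point of $T$ we have $(\mathbf0,\bC^*)=\xi(t',\bz,\bZ)$ for some $(\bz,\bZ)$, and this pair vanishes by (a) and (b). Hence $1\in T$. But $J_{1,\mathbf0,\mathbf0}(\xb,\bC)$ equals $-F(\xb^*+\xb,\bC)$ up to a constant, which contradicts the hypothesis.

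So some $J_{t,\bz,\bZ}$ with $t\in[0,1]$ has two minimizers, and $t>0$ by strict convexity at $t=0$. Since $\Phi_t(\bx)=\Phi(t(\bx+\xb^*/t))$, a translation of $\bx$ finishes the proof.
\end{proof}

We come to the main result, which extends \cite[Theorem 3.2]{AIJZ}.

\begin{theorem}\label{thm:main}
For a structure $\cL$ and a number $\theta_0\in[0,1]$, the following are equivalent.
\begin{itemize}
 \item[\rm(i)] $\theta_0\,\rho(\cL)\leq2$.
 \item[\rm(ii)] For every prior and every potential with $\theta(\Phi)\leq\theta_0$, the bound $F$ has exactly one stationary point on $\R^m\times\cL^+$, and its Hessian there is negative definite.
 \item[\rm(iii)] For every prior and every potential with $\theta(\Phi)\leq\theta_0$, problem \eqref{eq:opt} has exactly one solution.
\end{itemize}
\end{theorem}
\begin{proof}
(i)$\Rightarrow$(ii). Let $(\xb,\bC)$ be stationary and let $(\bb,\bS)\in\R^m\times\cL$ be nonzero. If $\bS=\mathbf0$, then $D(\bb,\bS)=\bb^\top(\bQ+\bH)\bb>0$. Otherwise let $\bX$ attain the minimum in \eqref{eq:d}. Because $\bX\in\cL$, \eqref{eq:stat} gives $(\bH,\bX)=d(\bC,\bS)-(\bQ,\bX)$. From \eqref{eq:hess} and \eqref{eq:index} we obtain
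\begin{equation*}
 D(\bb,\bS)\geq\tfrac12\|\bS\|_\bC^2-\tfrac{\theta_0}4(\bH,\bX)\geq\tfrac14\big(2-\theta_0\rho(\cL)\big)\|\bS\|_\bC^2+\tfrac{\theta_0}4(\bQ,\bX).
\end{equation*}
Both terms on the right are nonnegative. The first is positive if $\theta_0=0$. The second is positive if $\theta_0>0$, since $\mathbf0\neq\bX\geq0$. So every stationary point is a nondegenerate local maximum.

Now run the gradient ascent flow of $F$ in $\R^m\times\cL^+$. By Lemma \ref{lem:basic}, each trajectory stays in a compact set, and so it has a stationary limit point. A nondegenerate maximum attracts a neighborhood of itself. Hence every trajectory converges, and the basins of the stationary points are open. They partition the connected set $\R^m\times\cL^+$, so there is exactly one.

(ii)$\Rightarrow$(iii). A solution exists by Lemma \ref{lem:basic}, and every solution is stationary.

(iii)$\Rightarrow$(i). Suppose that $\theta_0\,d(\bC,\bS)>2\|\bS\|_\bC^2$ for some $\bC\in\cL^+$ and $\bS\in\cL$. Take $\tau_i$ and $\ba_i$ from Lemma \ref{lem:dual}, and let $f(s)=|s|^{2-\theta_0}$. For $0<\varepsilon<1$, set
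\begin{equation*}
 \Phi(\bx)=\sum_i\frac{(1-\varepsilon)\tau_i}{g_2(0,1)}f((\ba_i,\bx)),\qquad \bm\mu_0=\mathbf0,\qquad \bQ=\varepsilon\bC^{-1}.
\end{equation*}
At $(\mathbf0,\bC)$ we have $\nabla_{\xb}G=\mathbf0$ by symmetry, and $\bH=(1-\varepsilon)\sum_i\tau_i\ba_i\ba_i^\top$. So \eqref{eq:stat} holds. Also $\eta(0,1)=0$, and $\vartheta(0,1)=\theta_0$ by Proposition \ref{prop:examples}(iii). By \eqref{eq:square},
\begin{equation*}
 D(\mathbf0,\bS)=\tfrac12\|\bS\|_\bC^2-\tfrac{\theta_0}4(1-\varepsilon)\sum_i\tau_i(\ba_i^\top\bS\ba_i)^2,
\end{equation*}
which is negative for small $\varepsilon$. Lemma \ref{lem:tie} now gives a problem with two solutions. Its potential has index at most $\theta_0$ by Propositions \ref{prop:index} and \ref{prop:examples}, so (iii) fails.
\end{proof}

\begin{corollary}\label{cor:dim}
If $m\,\theta(\Phi)\leq4$, then for every structure and every prior, $F$ has exactly one stationary point, which solves \eqref{eq:opt}. In particular this holds for all potentials when $m\leq4$. For $m=5$, uniqueness can fail for the structure of the complete bipartite graph $K_{2,3}$.
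\end{corollary}
\begin{proof}
For $m=1$ we have $\rho=1$. For $m\geq2$ use Proposition \ref{prop:rho}(i). Part (v) gives $\rho\geq12/5$ for $K_{2,3}$.
\end{proof}

\begin{remark}
Under condition {\rm(i)} of Theorem \ref{thm:main}, any ascent method whose limit points are stationary converges to the solution of \eqref{eq:opt} from every initial guess, since its iterates stay in a compact set. By Remark \ref{rmk:nonconcave}, this includes problems which are not concave.
\end{remark}

\section{Toeplitz and imaging covariances}\label{sec:appl}

The counterexamples in Theorem \ref{thm:main} use $\ell^p$ potentials. We now prescribe the scalar likelihood $f$, and show that two observation directions suffice to destroy uniqueness.

\subsection{Bottlenecks}

Let $\cL$ be a structure containing $\bI$. A \emph{bottleneck of order $r\geq2$} is a matrix $\bP=[\bp_1,\dots,\bp_r]\in\R^{m\times r}$ of rank $r$ such that $\bP\bP^\top\in\cL$, $\bp_1\bp_1^\top-\bp_2\bp_2^\top\in\cL$, and
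\begin{equation}\label{eq:neck}
 \tr\bY=\tfrac r2(Y_{11}+Y_{22})\quad\text{whenever }\bY\in\cS_r\text{ and }\bP\bY\bP^\top\in\cL.
\end{equation}
In words, the sum of two variances is tied to the total variance in $r$ directions, while their difference is free.

\begin{lemma}\label{lem:neck}
Let $\cL$ have a bottleneck of order $r$, and let $f$ be a potential on $\R$ with $r\theta(f)>4$. Then \eqref{eq:opt} has at least two solutions for some prior and some
\begin{equation*}
 \Phi(\bx)=\omega f((\ba_1,\bx))+\omega f((\ba_2,\bx)).
\end{equation*}
If $r$ exceeds a bound depending only on $f$, then $\omega$ can be taken to be an integer.
\end{lemma}
\begin{proof}
By Lemma \ref{lem:tie}, it suffices to construct a stationary point at which $D$ takes a negative value. Fix $(u,v)$ with $\vartheta(u,v)>0$, and evaluate $g_2,\vartheta,\eta$ there. Fix $\omega>0$ with $\tau:=\omega vg_2<r/2$, and vectors $\bd_1,\bd_2$ with $\bP^\top\bd_i=\be_i$. For $\delta>0$, put
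\begin{equation*}
 \bC=\bP\bP^\top+\delta\bI,\qquad \kappa_i^2=\frac{v}{1+\delta\|\bd_i\|^2},\qquad \ba_i=\kappa_i\bd_i,
\end{equation*}
and choose $\xb$ with $(\ba_1,\xb)=(\ba_2,\xb)=u$. Then $\ba_i^\top\bC\ba_i=v$, and
\begin{equation*}
 \bH=\omega g_2\sum_{i=1}^2\kappa_i^2\bd_i\bd_i^\top\leq\tau\sum_{i=1}^2\bd_i\bd_i^\top.
\end{equation*}
As $\delta\downarrow0$, we have $\kappa_i^2\to v$ and $\bP^\top\bC^{-1}\bP\to\bI_r$.

We claim that for small $\delta$,
\begin{equation}\label{eq:pos}
 (\bC^{-1},\bX)>\tau\sum_{i=1}^2\bd_i^\top\bX\bd_i\quad\text{for all }\bX\in\cL\text{ with }\bX\geq0,\ \tr\bX=1.
\end{equation}
The matrices violating \eqref{eq:pos} form compact sets which decrease as $\delta\downarrow0$. Suppose that some $\bX$ lies in all of them. Then $(\bC^{-1},\bX)$ stays bounded, so the range of $\bX$ lies in that of $\bP$. Thus $\bX=\bP\bY\bP^\top$ with $\mathbf0\neq\bY\geq0$. In the limit, $\tr\bY\leq\tau(Y_{11}+Y_{22})$, contrary to \eqref{eq:neck} and $\tau<r/2$. This proves the claim.

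It follows that the affine space $\bC^{-1}-\bH+\cL^\perp$ contains a positive definite matrix $\bQ$. Otherwise, separating it from $\cS_m^+$ would give $\bX\in\cL$ with $\mathbf0\neq\bX\geq0$ and $(\bC^{-1}-\bH,\bX)\leq0$, against \eqref{eq:pos}. With this precision and $\bm\mu_0=\xb+\bQ^{-1}\nabla_{\xb}G$, the point $(\xb,\bC)$ satisfies \eqref{eq:stat}.

Take $\bS=\bp_1\bp_1^\top-\bp_2\bp_2^\top$ and $\bb=-\eta(\kappa_1\bp_1-\kappa_2\bp_2)$. Then $(\ba_i,\bb)+\eta\,\ba_i^\top\bS\ba_i=0$ for $i=1,2$, and \eqref{eq:square} gives
\begin{equation*}
 B(\bb,\bS)=-\frac{\omega\vartheta g_2}{4v}(\kappa_1^4+\kappa_2^4)\to-\frac{\vartheta\tau}2.
\end{equation*}
Further, $\|\bS\|_\bC^2\to2$. Since $\bb\bb^\top\leq2\eta^2v\,\bP\bP^\top$ and $\bP\bP^\top\in\cL$,
\begin{equation*}
 \bb^\top\bQ\bb\leq2\eta^2v\,(\bC^{-1}-\bH,\bP\bP^\top)\to2\eta^2v(r-2\tau).
\end{equation*}
Altogether,
\begin{equation}\label{eq:limsup}
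 \limsup_{\delta\downarrow0}D(\bb,\bS)\leq1-\tfrac12\vartheta\tau+2\eta^2v(r-2\tau).
\end{equation}
By \eqref{eq:scalar} we may choose $(u,v)$ with $r\vartheta>4$. The right side of \eqref{eq:limsup} is then negative for $\tau$ close to $r/2$. For the last assertion, keep $(u,v)$ fixed and let $\omega$ be the largest integer with $\tau<r/2$. Then $r-2\tau\leq2vg_2$, so the right side tends to $-\infty$ as $r\to\infty$.
\end{proof}

Next we exhibit bottlenecks. The second construction glues two of the high rank extreme semidefinite matrices supported on a cycle, which go back to Agler, Helton, McCullough and Rodman \cite{AHMR}.

\begin{lemma}\label{lem:grid}
For $m\geq2$, the Toeplitz structure has a bottleneck of order $m$. For $N\geq4$, the five-point structure has a bottleneck of order $4N-5$.
\end{lemma}
\begin{proof}
In the Toeplitz case, take $\bp_{1,2}=(\be_1\pm\be_m)/\sqrt2$, followed by $\be_2,\dots,\be_{m-1}$. Condition \eqref{eq:neck} holds because the diagonal of a Toeplitz matrix is constant.

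On the grid, let $\zeta_1=(1,1)$ and $\zeta_2=(2,2)$. List the boundary pixels other than $\zeta_1$ in order as $\xi_0=(1,2),\xi_1,\dots,\xi_k=(2,1)$, so that $k+1=4N-5$. Let $W$ be the set of these $k+3$ pixels. Since $N\geq4$, the only edges within $W$ are the path edges $\xi_{j-1}\xi_j$ and the four edges $\zeta_i\xi_0$, $\zeta_i\xi_k$. For $\ba\in\R^m$, viewed as a function of the pixel, write
\begin{equation*}
 \delta_j=\ba(\xi_j)-\ba(\xi_{j-1}),\qquad \bar\delta=\frac1k\sum_{j=1}^k\delta_j,\qquad \epsilon_i=\ba(\zeta_i)-\ba(\xi_k).
\end{equation*}
Define $\bX_1,\bX_2\in\cL$ by
\begin{equation*}
 \ba^\top\bX_i\ba=\sum_{j=1}^k\delta_j^2+\epsilon_i^2-\frac{(\ba(\zeta_i)-\ba(\xi_0))^2}{k+1}=\sum_{j=1}^k(\delta_j-\bar\delta)^2+\frac k{k+1}(\epsilon_i-\bar\delta)^2.
\end{equation*}
The linear forms $\delta_j,\epsilon_i$ are independent, and $\sum_j(\delta_j-\bar\delta)^2$ has rank $k-1$. So there are $r=k+1$ independent vectors $\bp_j$ with
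\begin{equation*}
 (\bp_i,\ba)^2=\frac k{k+1}(\epsilon_i-\bar\delta)^2\quad(i=1,2),\qquad \sum_{j=3}^r(\bp_j,\ba)^2=2\sum_{j=1}^k(\delta_j-\bar\delta)^2.
\end{equation*}
With this choice,
\begin{equation}\label{eq:face}
 \alpha_1\bX_1+\alpha_2\bX_2=\bP\,\mathrm{diag}\big(\alpha_1,\alpha_2,\tfrac{\alpha_1+\alpha_2}2,\dots,\tfrac{\alpha_1+\alpha_2}2\big)\bP^\top.
\end{equation}
The cases $(\alpha_1,\alpha_2)=(1,\pm1)$ give the two required members of $\cL$. To obtain \eqref{eq:neck}, we show that every $\bX=\bP\bY\bP^\top\in\cL$ has the form \eqref{eq:face}.

Such an $\bX$ is supported on $W\times W$, and it annihilates every $\ba$ for which all $\delta_j$ and $\epsilon_i$ are equal. In particular it annihilates constants. So it is the Laplacian of real weights $w$ on the edges within $W$. It also annihilates the vector with $\ba(\xi_j)=j$ and $\ba(\zeta_i)=k+1$. Put $\alpha_i=w(\zeta_i\xi_k)$, and read $\bX\ba=\mathbf0$ row by row. The rows $\xi_1,\dots,\xi_{k-1}$ show that all path edges have the same weight. The row $\xi_k$ shows that this weight is $\alpha_1+\alpha_2$. The row $\zeta_i$ gives $w(\zeta_i\xi_0)=-\alpha_i/(k+1)$. Hence $\bX=\alpha_1\bX_1+\alpha_2\bX_2$.
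\end{proof}

\subsection{Sharpness for a given likelihood}

Say that a potential $f$ on $\R$ \emph{guarantees uniqueness on $\cL$} if \eqref{eq:opt} has exactly one solution for every prior and every $\Phi$ of the form \eqref{eq:glm} with all $f_i=f$.

\begin{theorem}\label{thm:sharp}
Let $f$ be a nonaffine potential on $\R$.
\begin{itemize}
 \item[\rm(i)] If $m\theta(f)\leq4$, then $f$ guarantees uniqueness on every structure in $\cS_m$. If $m\theta(f)>4$, it does not guarantee uniqueness on the Toeplitz structure.
 \item[\rm(ii)] $f$ guarantees uniqueness on the five-point structure for all $N$ if and only if $f''$ is a positive log-convex function.
 \item[\rm(iii)] If $\theta(f)>0$, there is $N_0$ such that for every $N\geq N_0$, some five-point problem with $f_i=f$ and $\omega_i=1$ has at least $2^{\lfloor N/N_0\rfloor^2}$ solutions.
\end{itemize}
\end{theorem}
\begin{proof}
Part (i) follows from Corollary \ref{cor:dim}, Proposition \ref{prop:index}, and Lemmas \ref{lem:neck} and \ref{lem:grid}.

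For (iii), the two lemmas give an example with two solutions and an integer weight on a grid of some size $N_0$. Repeating the observations makes all weights equal to one. Place independent copies of it on $\lfloor N/N_0\rfloor^2$ disjoint blocks of the large grid, and give the remaining pixels an independent standard normal prior and no data. Deleting the entries of $\bC$ between different blocks preserves the five-point structure. It does not decrease $|\bC|$, by Fischer's inequality, and it leaves the other terms of $F$ unchanged. For block diagonal $\bC$, the bound $F$ is a sum over the blocks. Hence every choice of a maximizer in each block solves the large problem.

Part (ii) follows from (i), (iii) and Proposition \ref{prop:examples}(i).
\end{proof}

For Poisson data, the natural inverse links are those which are convex and log-concave, since then $\lambda-y\ln\lambda$ is convex for every count $y$ \cite{Paninski}. The model of \cite{AIJZ} turns out to be exceptional in this class.

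\begin{corollary}\label{cor:link}
Let $\lambda:\R\to(0,\infty)$ be such that $\lambda$ and $-\ln\lambda$ are potentials, and consider independent counts $y_i\sim\mathrm{Pois}(\lambda((\ba_i,\bx)))$. The VGA with five-point covariance is unique for all image sizes, vectors $\ba_i$, counts and priors if and only if $\ln\lambda$ is affine.
\end{corollary}
\begin{proof}
If $\ln\lambda$ is affine, then every $f_y=\lambda-y\ln\lambda$ has index $0$, and Corollary \ref{cor:dim} applies. Conversely, uniqueness and Theorem \ref{thm:sharp}(iii) force $\theta(f_y)=0$ for all $y\in\{0,1,\dots\}$. The condition $B\geq0$ is linear in the potential. Taking $y=0$ and $y\to\infty$ gives $\theta(\lambda)=\theta(-\ln\lambda)=0$.

Suppose that $\ln\lambda$ is not affine. Then $\lambda$ is not affine either, as a positive affine function is constant. So both $(-\ln\lambda)''$ and $\lambda''$ are positive and log-convex. The first is then bounded below by a positive constant on some half-line, and there $\lambda(s)\leq c_1e^{-c_2s^2}$ with $c_2>0$. The second satisfies $\lambda''(s)\geq e^{-c_3(1+|s|)}$ on $\R$, whence
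\begin{equation*}
 \lambda(s+1)+\lambda(s-1)\geq\int_{-1}^1(1-|t|)\lambda''(s+t)\,dt\geq e^{-c_3(2+|s|)}.
\end{equation*}
The two bounds contradict each other far out on the half-line.
\end{proof}

\begin{remark}
The constant $4$ can be seen in a hand computation. Take $\Phi(\bx)=|x_1+x_m|+|x_1-x_m|$, drop the prior terms from $F$, and set $\xb=\mathbf0$ and $\bC=v(\bI+t(\be_1\be_m^\top+\be_m\be_1^\top))$. Maximizing over $v$ leaves $\ln w-\frac m2\ln(1+w)$ plus a constant, where $w=\sqrt{1-t^2}$. For $m\leq4$ the maximum is at $t=0$. For $m>4$ it is attained at the two values of $t$ with $w=2/(m-2)$.
\end{remark}

\section{Conclusions}

We have found the exact range of the concavity and uniqueness theorems of \cite{AIJZ} among convex potentials of at most exponential growth. The lower bound is concave in the mean and $\bC^{1-\theta/2}$, and uniqueness on a structure $\cL$ is guaranteed precisely when $\theta\rho(\cL)\leq2$. Chordal sparsity is safe for every such potential. Toeplitz and five-point covariances are safe in all dimensions only for scalar likelihoods of index zero.

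Several questions remain open. First, we have no closed formula for $\rho$ on a general graph, and we do not know whether $\rho\leq2$ for all cycles. Second, our counterexamples use specially chosen priors, so a particular smoothness prior may give uniqueness beyond the threshold. Third, we have not determined the computational complexity of \eqref{eq:opt} when $\theta\rho>2$.

\appendix

\section{Computation of the index}\label{app:index}

This appendix proves Proposition \ref{prop:examples}.

\begin{proof}[Proof of {\rm(i)}]
By \eqref{eq:scalar}, $\theta(f)=0$ if and only if $\ell_v=\ln g_2(\cdot,v)$ is convex for every $v>0$. If $f''$ is log-convex, this follows from H\"older's inequality, since $g_2(\cdot,v)$ is an average of translates of $f''$.

Conversely, let all $\ell_v$ be convex. As $v\downarrow0$, the positive functions $g_2(\cdot,v)$ converge to $f''$ as distributions, so their integrals over bounded intervals stay bounded. They are convex, and thus $g_2(u,v)\leq\frac12\int_{u-1}^{u+1}g_2(s,v)\,ds$. Hence the $\ell_v$ are locally uniformly bounded above for small $v$. Since $f''\neq0$, there are points $u_v$ in a fixed bounded set with $\ell_v(u_v)\geq-c$. The inequality $\ell_v(u)\geq2\ell_v(u_v)-\ell_v(2u_v-u)$ then gives a locally uniform lower bound. So a subsequence converges locally uniformly to a finite convex function $\ell$, and $f''=e^\ell$.
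\end{proof}

\begin{proof}[Proof of {\rm(ii)}]
Differentiating \eqref{eq:g2} shows that $v(1-\vartheta(u,v))$ is the variance of the probability measure proportional to $e^{-(s-u)^2/(2v)}f''(ds)$. If $f$ is Lipschitz, the measure $f''$ is finite. By dominated convergence,
\begin{equation*}
 0\leq1-\vartheta(0,v)\leq\frac{\int(s^2/v)e^{-s^2/(2v)}f''(ds)}{\int e^{-s^2/(2v)}f''(ds)}\to0\quad\text{as }v\to\infty.\qedhere
\end{equation*}
\end{proof}

\begin{proof}[Proof of {\rm(iii)}]
By scaling, $g(0,v)=cv^{p/2}$. The heat equation gives $g_4(0,v)=(p-2)g_2(0,v)/v$, and $g_3(0,v)=0$ by symmetry. So $\vartheta(0,v)=2-p$. The cases $p=1$ and $p=2$ are now covered by (ii) and (i).

For $1<p<2$, the function $f''(s)$ is a positive multiple of $\int_0^\infty t^{-p/2}e^{-ts^2/2}dt$. Therefore
\begin{equation*}
 g_2(u,v)=c\int_0^\infty t^{-p/2}(1+tv)^{-1/2}e^{-\kappa(t)u^2/2}\,dt,\qquad \kappa(t)=\frac t{1+tv}.
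\end{equation*}
Let $\mathbb E_u$ and $\mathrm{Var}_u$ refer to the probability measure proportional to the integrand. The derivative of $\mathbb E_u\kappa$ with respect to $u^2$ is $-\frac12\mathrm{Var}_u\kappa\leq0$. Hence
\begin{equation*}
 \vartheta(u,v)=v\big(\mathbb E_u\kappa-u^2\mathrm{Var}_u\kappa\big)\leq v\,\mathbb E_0\kappa=\vartheta(0,v).\qedhere
\end{equation*}
\end{proof}

\end{document}
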